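# Donald's identity and the hockey stick relative entropy on finite-dimensional state spaces and on operator systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenkel's formula writes the quantum relative entropy as an integral of hockey stick divergences. The integral refers only to states and two-outcome tests, so it defines a relative entropy on every base norm space. We ask when this relative entropy obeys Donald's identity, the chain rule for mixtures. On a finite-dimensional state space we prove that it does so exactly when the space comes from a Euclidean Jordan algebra. No symmetry, spectral decomposition, smoothness or condition on pure states is assumed. For a weak\*-closed operator system $\mathcal A$ of any dimension, we prove that the identity holds on the normal states of $M_n(\mathcal A)$ for all $n$ exactly when $\mathcal A$ is completely order isomorphic to a von Neumann algebra. For the latter conclusion it suffices that each $M_n(\mathcal A)$ carries some relative entropy that obeys the identity and is monotone under two-outcome measurements and under discarding a classical label.

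## I. Introduction

Two properties of the relative entropy lie behind most of its uses in information theory. One is the data processing inequality. The other is the chain rule for a mixture $\bar\rho=\sum_ip_i\rho_i$, known as Donald's identity [10, 27]:
$$\sum_ip_iD(\rho_i\|\sigma)=\sum_ip_iD(\rho_i\|\bar\rho)+D(\bar\rho\|\sigma).\tag{1}$$
It says that the Holevo information of an ensemble can be computed from any reference state. Both properties hold for Araki's relative entropy [2] on every von Neumann algebra. This includes algebras that have no pure normal states and no von Neumann entropy.

The usual definitions rely on the algebra, through the logarithm or the relative modular operator. Frenkel [12] found a formula that does not. In the form given in [20, 21], it expresses the relative entropy through the hockey stick divergences $\max_T(\rho-t\sigma)(T)$, where $T$ runs over all tests. Hiai, Mosonyi and Tomamichel [19] developed the resulting $f$-divergences on von Neumann algebras and represented them by Neyman–Pearson distributions, extending [26]. Frenkel's formula was proved for injective algebras in [19, 29] and for all von Neumann algebras in [9].

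The construction in [19] makes sense for any convex set of states, and data processing then holds automatically. So it is natural to ask whether the theory of relative entropy extends beyond operator algebras. We show that Donald's identity rules this out in two settings.

- On a finite-dimensional state space, the hockey stick relative entropy satisfies (1) if and only if the states are the positive trace-one elements of a Euclidean Jordan algebra (Theorem III.1).
- For a weak\*-closed operator system $\mathcal A$, it satisfies (1) on the normal states of every $M_n(\mathcal A)$ if and only if $\mathcal A$ is completely order isomorphic to a von Neumann algebra (Theorem V.1). The same conclusion follows if (1) holds, for every $n$, for any relative entropy in the sense of Definition II.3.

An operator system models a system that can be coupled to finite-dimensional quantum ancillas, but whose observables are not assumed to have a product. The second theorem produces the product, with no restriction on the dimension or the type.

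The two proofs are independent. In finite dimension (Section III) the difficulty is that nothing singles out a maximally mixed state. We find one by showing that the orthogonal decompositions of a generic state are compatible. This step uses the transcendence of the logarithm, through a derivation of the field $\mathbb R$. In infinite dimension we show that the positive part $(\gamma-t\alpha)_+$ becomes additive in $\gamma$ as $t\to\infty$ along a suitable ultrafilter (Section IV). With ancillas, the limits give multiplication operators (Section V).

The closest earlier work is by Harremoës [16–18]. He studied Bregman divergences on finite-dimensional convex sets and conjectured that locality together with a transitive symmetry group forces a Jordan algebra. The rank two case is considered in [17]; see Remark III.8. Entropies in general probabilistic theories were studied in [4], and Barnum and Hilgert [5] obtained Jordan algebras from spectrality and strong symmetry. The recent preprint [31] obtains them from capacity saturation and third-order regularity of an entropy. Like our Section III.E, it reads the product off the Taylor coefficients at the maximally mixed state. Gour [13] uses hockey stick curves to single out the relative entropy when the matrix algebra is given.

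Finally, the maps built in Section IV play the role of the compressions of Alfsen and Shultz [1]. The idea that enough such maps on a matrix ordered space yield a von Neumann algebra is due to Werner and Wittstock [30]. In those works the maps are postulated, whereas here they are derived from (1).

## II. Preliminaries

### A. State spaces and hockey stick divergences

**Definition II.1.** A *state space* $(V,C,u)$ consists of a non-zero real Banach space $V$, a closed convex cone $C\subseteq V$ and a functional $u\in V^*$ such that
$$\|x\|=\inf\{u(\alpha+\beta):\ x=\beta-\alpha,\ \alpha,\beta\in C\},\qquad x\in V.$$

We order $V$ by $C$, and $V^*$ by the dual cone. A *state* is an element $\rho\in C$ with $u(\rho)=1$. A *test* is any $T\in V^*$ with $0\le T\le u$, and we put $T^\perp:=u-T$. The unit ball of $V^*$ is $[-u,u]$, so
$$h(x):=\max_{0\le T\le u}T(x)=\tfrac12\bigl(\|x\|+u(x)\bigr)=\inf\{u(\xi):\ \xi\in C,\ \xi\ge x\}.\tag{2}$$
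A maximizer is called a *Neyman–Pearson test* for $x$. The number $h(\rho-t\sigma)$ is the measured hockey stick divergence of [19].

The function $h$ is sublinear and increasing. It satisfies $h(x)-h(-x)=u(x)$, and $h(x)=0$ if and only if $x\le0$. We call $\alpha,\beta\in C$ *orthogonal*, written $\beta\perp\alpha$, if some test has $T(\beta)=u(\beta)$ and $T(\alpha)=0$. This is equivalent to $h(\beta-\alpha)=u(\beta)$.

**Example II.2.** (a) Every non-empty finite-dimensional compact convex set is the set of states of a state space, obtained by taking the cone over it.

(b) Let $\mathcal A\subseteq B(\mathcal H)$ be a weak\*-closed operator system, that is, a weak\*-closed self-adjoint subspace containing $1$. Let $V_n(\mathcal A)$ be the space of self-adjoint weak\*-continuous functionals on $M_n(\mathcal A)$. Equip it with the cone of positive functionals and with evaluation at the identity.

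Each such functional has a self-adjoint normal extension to $M_n(B(\mathcal H))$ of almost the same norm. The Jordan decomposition of the extension shows that $V_n(\mathcal A)$ is a state space. Its dual is $M_n(\mathcal A)_{\rm sa}$ with the usual order.

### B. Relative entropies

We write $\rho\preceq\sigma$ if $\rho,\sigma\in C$ and $\rho\le c\sigma$ for some $c>0$. We use the convention $0\log(0/b)=0$ for $b\ge 0$.

**Definition II.3.** A *relative entropy* on $V$ is a real-valued function $D(\rho\|\sigma)$, defined for $\rho\preceq\sigma$, with the following properties.

- **(R1)** $D(\rho\|\rho)=0$, and $D(a\rho\|b\sigma)=aD(\rho\|\sigma)+a\log(a/b)\,u(\rho)$ for $a,b>0$.
- **(R2)** $D(\rho_1+\rho_2\|\sigma_1+\sigma_2)\le D(\rho_1\|\sigma_1)+D(\rho_2\|\sigma_2)$.
- **(R3)** $D(\rho\|\sigma)\ge T(\rho)\log\frac{T(\rho)}{T(\sigma)}+T^\perp(\rho)\log\frac{T^\perp(\rho)}{T^\perp(\sigma)}$ for every test $T$.

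The scaling rule in (R1) only extends $D$ from states to $C$; it gives $D(0\|\sigma)=0$. Property (R2) is data processing for discarding a classical label. Property (R3) is data processing for two-outcome measurements.

The *hockey stick relative entropy* is Frenkel's integral
$$\begin{aligned}D^{\rm hs}(\rho\|\sigma)&:=u(\rho-\sigma)+\int_0^1h(t\sigma-\rho)\frac{dt}t+\int_1^\infty h(\rho-t\sigma)\frac{dt}t\\&\ =u(\rho)+\int_0^\infty\bigl[h(\rho-t\sigma)-\mathbf 1_{(0,1)}(t)u(\rho)\bigr]\frac{dt}t .\end{aligned}\tag{3}$$

**Lemma II.4.** $D^{\rm hs}$ is a relative entropy on every state space.

*Proof.* The integrals are finite, since $h(t\sigma-\rho)\le tu(\sigma)$ and $h(\rho-t\sigma)=0$ for large $t$. The second line of (3) gives (R1) by a change of variables. Sublinearity of $h$ gives (R2). For $V=\mathbb R$, formula (3) evaluates to $a\log(a/b)$. Together with $h(x)\ge T(x)_++T^\perp(x)_+$, this gives (R3). ∎

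By (R1), Donald's identity (1) for $\rho_i\preceq\sigma$ is equivalent to
$$D(\alpha\|\sigma)+D(\beta\|\sigma)=D(\alpha\|\alpha+\beta)+D(\beta\|\alpha+\beta)+D(\alpha+\beta\|\sigma),\qquad\alpha,\beta\preceq\sigma.\tag{4}$$
From now on, *Donald's identity* means (4). It implies that $\rho\mapsto D(\rho\|\tau)-D(\rho\|\sigma)$ is additive and positively homogeneous on $\{\rho:\rho\preceq\sigma,\ \rho\preceq\tau\}$.

## III. Donald's identity: finite dimension

### A. Frenkel's formula in Jordan algebras

A *Euclidean Jordan algebra* is a finite-dimensional real inner product space with a commutative unital product $\circ$ such that every operator $M_x:y\mapsto x\circ y$ is symmetric and commutes with $M_{x^2}$. Every element is a real combination of a *Jordan frame*, a family of orthogonal primitive idempotents summing to the unit. All Jordan frames have the same size, called the rank. The trace $\operatorname{tr}$ is the linear functional equal to $1$ on primitive idempotents [11].

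**Theorem III.1.** For a finite-dimensional state space $(V,C,u)$, the following are equivalent.

(i) $D^{\rm hs}$ satisfies Donald's identity.

(ii) $V$ has the structure of a Euclidean Jordan algebra in which $C$ is the cone of squares and $u=\operatorname{tr}$.

In this case $D^{\rm hs}(\rho\|\sigma)=\operatorname{tr}\bigl(\rho\circ(\log\rho-\log\sigma)\bigr)$ for $\rho\preceq\sigma$, with the logarithms taken on the supports.

*Proof of (ii)$\Rightarrow$(i) and of the formula.* The cone of squares is self-dual, so $h(x)=\operatorname{tr}x_+$. The unital subalgebra $B$ generated by $\rho$ and $\sigma$ is special, by the Shirshov–Cohn theorem [15]. By the classification in [11], each simple ideal of $B$ is therefore isomorphic to a unital Jordan algebra of complex Hermitian matrices.

On a simple ideal, $\operatorname{tr}$ is a positive multiple of the matrix trace [11, Proposition III.4.1]. Positive parts and logarithms are computed inside $B$. Hence the formula follows from Frenkel's theorem for matrices [12]. It shows that $D^{\rm hs}(\rho\|\sigma)-\operatorname{tr}(\rho\circ\log\rho)$ is linear in $\rho$, which gives (4). ∎

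For the rest of Section III we assume (i) and write $D=D^{\rm hs}$. Let $C^\circ$ be the interior of $C$. Fix $\tau\in C^\circ$ and put $S:=D(\cdot\|\tau)$. Then $S$ is convex, and $S-D(\cdot\|\sigma)$ is linear for each $\sigma\in C^\circ$.

### B. Neyman–Pearson distributions and analyticity

Let $\sigma\in C^\circ$ and $x\in V$, and choose $r$ with $-r\sigma\le x\le r\sigma$. The convex function $s\mapsto h(x-s\sigma)$ vanishes for $s\ge r$ and equals $u(x-s\sigma)$ for $s\le-r$. Its second derivative is thus a positive measure $\mu_{\sigma,x}$ on $[-r,r]$ of mass $u(\sigma)$, and
$$h(ax+b\sigma)=\int(av+b)_+\,d\mu_{\sigma,x}(v),\qquad a,b\in\mathbb R.\tag{5}$$
This is the Neyman–Pearson distribution of [19, 26].

**Lemma III.2.** $S$ is real analytic on $C^\circ$, and its Hessian is positive definite. Its directional derivatives are
$$\partial_x^kS(\sigma)=(-1)^k(k-2)!\int v^k\,d\mu_{\sigma,x}(v),\qquad k\ge2.\tag{6}$$

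*Proof.* By (3) and (5), for $|s|r<1$,
$$D(\sigma+sx\|\sigma)=\int(1+sv)\log(1+sv)\,d\mu_{\sigma,x}(v).$$
The left side differs from $S(\sigma+sx)$ by an affine function of $s$. This gives (6) and the bound $|\partial_x^kS(\sigma)|\le k!\,u(\sigma)r^k$. For fixed $x$, the number $r$ can be chosen locally uniformly in $\sigma$.

A continuous function whose pure partial derivatives exist and satisfy locally uniform bounds $|\partial_i^kf|\le k!M^k$ is real analytic [8]. Hence $S$ is real analytic. If $\partial_x^2S(\sigma)=0$, then $\|x\|=\int|v|\,d\mu_{\sigma,x}=0$. ∎

We write $L(\sigma)\in V^*$ for the gradient of $S$ and $G(\sigma):V\to V^*$ for its Hessian.

**Example III.3.** Suppose that the set of states is centrally symmetric about $\sigma$, and let $u(x)=0$. Then $\|x-s\sigma\|=\max\{\|x\|,|s|\}$, so $\int v^2d\mu_{\sigma,x}=\|x\|^2$. By (6) this must be a quadratic form. Thus (i) fails, for instance, for a square.

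### C. Components

We call $\beta$ a *component* of $\sigma\in C^\circ$ if $0\le\beta\le\sigma$ and $\beta\perp\sigma-\beta$. A *test for $\beta$* is a test $P$ with $P(\beta)=u(\beta)$ and $P(\sigma-\beta)=0$. In that case $\sigma-\beta$ is a component with test $P^\perp$. Put
$$\Delta(\sigma,\beta):=\int v^2(1-v)^2\,d\mu_{\sigma,\beta}(v)=\bigl(\partial_\beta^2S+2\partial_\beta^3S+\tfrac12\partial_\beta^4S\bigr)(\sigma).$$
This is a polynomial in $\beta\in V$ whose coefficients are analytic in $\sigma$.

**Lemma III.4.** Let $\sigma\in C^\circ$.

(a) If $\beta$ is a component with test $P$, then
$$L(\sigma+s\beta)=L(\sigma)+\log(1+s)\,P,\qquad s>-1.\tag{7}$$
In particular $P=G(\sigma)\beta$ is unique, and $G(\sigma)\sigma=u$.

(b) An element $\beta\in V$ is a component if and only if $\Delta(\sigma,\beta)=0$. This is the case whenever (7) holds for some $P\in V^*$ and all small $s\ge0$.

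(c) If $\beta$ is a component with test $P$, and $\beta'$ is a component with $P(\beta')=P(\sigma)$, then $\beta'-\beta$ is a component.

*Proof.* (a) Take $T=P$ in (R3). The difference of the two sides is a non-negative differentiable function of $\rho\in C^\circ$. By (R2) and (R1), it vanishes at $\rho=(\sigma-\beta)+(1+s)\beta$. Its gradient is zero there, so the gradient of $D(\cdot\|\sigma)$ at $\sigma+s\beta$ is $u+\log(1+s)P$. This gives (7). Differentiating at $s=0$ gives $P=G(\sigma)\beta$, and we may take $\beta=\sigma$, $P=u$.

(b) If (7) holds for small $s\ge0$, then by (6) all moments of $\mu_{\sigma,\beta}$ of order at least $2$ equal $P(\beta)$. Hence $\Delta(\sigma,\beta)=0$. Conversely, if $\Delta(\sigma,\beta)=0$, then $\mu_{\sigma,\beta}$ is supported in $\{0,1\}$. Then (5) gives $h(-\beta)=h(\beta-\sigma)=0$ and $h(2\beta-\sigma)=u(\beta)$, so $\beta$ is a component.

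(c) The component $\alpha:=\sigma-\beta'$ has $P(\alpha)=0$. So for $s\ge0$, $\beta$ is a component of $\sigma+s\alpha$ with test $P$. If $R$ is the test for $\alpha$, two applications of (7) give
$$L(\sigma+s\alpha+s\beta)=L(\sigma)+\log(1+s)(R+P).$$
By (b), $\alpha+\beta$ is a component. So is its complement $\beta'-\beta$. ∎

### D. The smallest component

For $\sigma\in C^\circ$ define
$$m(\sigma):=\min\{P(\sigma):\ P\ge0,\ \|P\|=1\}.\tag{8}$$
This function is positive, continuous, increasing and positively homogeneous. For matrices it is the smallest eigenvalue.

If $a\ge0$ and $\omega$ is a state, then $a(\sigma)\ge m(\sigma)\|a\|\ge m(\sigma)a(\omega)$. Hence
$$\sigma\ge m(\sigma)\,\omega\qquad\text{for every state }\omega.\tag{9}$$
It follows that if $P$ is a minimizer in (8) and $\omega$ is a state with $P(\omega)=1$, then $m(\sigma)\omega$ is a component with test $P$. On the other hand, a non-zero component $\beta$ with test $P$ has $u(\beta)=P(\sigma)\ge m(\sigma)$. Therefore
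$$m(\sigma)=\min\{u(\beta):\ \beta\neq0,\ \Delta(\sigma,\beta)=0\}.\tag{10}$$

**Lemma III.5.** The function $m$ is real analytic on a dense open set $O\subseteq C^\circ$.

*Proof.* Let $c(\sigma)$ be the coefficient vector of the polynomial $\Delta(\sigma,\cdot)$. By (10) and the Tarski–Seidenberg theorem, $m=F\circ c$ with $F$ semialgebraic. The domain of $F$ is a finite union of semialgebraic analytic manifolds, on each of which $F$ is analytic [7]. Their preimages under the analytic map $c$ cover $C^\circ$. Each preimage is defined by finitely many analytic equations and inequalities, so the union of their interiors is dense. ∎

On $O$ the minimizer in (8) is unique and equals the gradient $P(\sigma):=\nabla m(\sigma)$. The associated component $\beta(\sigma):=G(\sigma)^{-1}P(\sigma)$ is analytic on $O$, and $u(\beta(\sigma))=m(\sigma)$.

The next lemma is the main step. It says that at a generic point, no other component can cut through the smallest one. Using derivations to exploit transcendence is a classical device; compare [3].

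**Lemma III.6.** There is a dense set of $z\in O$ such that every component $\beta'$ of $z$ satisfies $P(z)(\beta')\in\{0,m(z)\}$.

*Proof. Step 1: choice of $z$.* Fix $\sigma_0\in O$ and a basis of $V$. Let $\mathbb K\subset\mathbb R$ be the countable field generated by the Taylor coefficients of $L$, $P$ and $\beta$ at $\sigma_0$.

The logarithm is a transcendental function. So for each non-zero polynomial $q\in\mathbb K[X,Y]$, the function $q(s,\log(1+s))$ has at most countably many zeros. Hence there are $s<0$, arbitrarily close to $0$, such that $\log(1+s)$ is transcendental over $\mathbb K(s)$.

Take such an $s$, and put $\Psi(\sigma):=\sigma+s\beta(\sigma)$ and $z:=\Psi(\sigma_0)$. We take $s$ so close to $0$ that $z\in O$ and $\Psi$ is a local diffeomorphism at $\sigma_0$. The points $z$ obtained in this way are dense in $O$.

Since $\Psi(\sigma)\ge(1+s)\sigma$, we have
$$m(\Psi(\sigma))\ge(1+s)m(\sigma)=P(\sigma)(\Psi(\sigma)).$$
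So $P(\sigma)$ is also the minimizer at $\Psi(\sigma)$. Together with (7), this gives, near $z$,
$$P=P\circ\Psi^{-1},\qquad L=L\circ\Psi^{-1}+\log(1+s)\,P.\tag{11}$$
Formal inversion and composition of power series use only field operations. Hence the Taylor coefficients of $P\circ\Psi^{-1}$ and $L\circ\Psi^{-1}$ at $z$ lie in $\mathbb K(s)$.

There is a derivation $\mathfrak d:\mathbb R\to\mathbb R$ that vanishes on $\mathbb K(s)$ and sends the number $\log(1+s)$ to $1$. To obtain it, include this number in a transcendence basis of $\mathbb R$ over $\mathbb K(s)$, take the corresponding partial derivative, and extend it to the algebraic extension [25, Chapter VIII, §5].

We let $\mathfrak d$ act on coordinates. Write $L(z+y)=\sum_jL_j(y,\dots,y)$ and $P(z+y)=\sum_jP_j(y,\dots,y)$, with $L_j,P_j$ symmetric and multilinear. Then (11) gives
$$\mathfrak dL_j=P_j,\qquad j\ge0.$$

*Step 2: differentiating the equation of a second component.* Let $\beta'$ be any component of $z$, with test $P'$. Put $z_r:=z+r\beta'$, which lies in $C^\circ$ for all $r>-1$. By (7),
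$$L_j(\beta',\dots,\beta')=\frac{(-1)^{j-1}}jP',\qquad j\ge1.$$
Each of these is a polynomial identity among finitely many real numbers. Applying $\mathfrak d$ gives
$$P_j(\beta',\dots,\beta')+jL_j(\beta',\dots,\beta',\mathfrak d\beta')=\frac{(-1)^{j-1}}j\,\mathfrak dP'.$$
Now multiply by $r^j$ and sum over $j\geq1$. All three series converge for small $|r|$, and we obtain
$$P(z_r)=P(z)-r\,G(z_r)\,\mathfrak d\beta'+\log(1+r)\,\mathfrak dP'.\tag{12}$$

*Step 3: removing the logarithm.* The right side of (12) is analytic on all of $(-1,\infty)$. Call it $\widetilde P(r)$, and put $\widetilde\beta(r):=G(z_r)^{-1}\widetilde P(r)$.

The analytic function $\Delta(z_r,\widetilde\beta(r))$ vanishes for small $|r|$, hence for all $r>-1$. By Lemma III.4(b), $\widetilde\beta(r)$ is a component of $z_r$, so
$$0\le u(\widetilde\beta(r))\le u(z_r),\qquad r>-1.$$
Since $G(z_r)$ is symmetric and $G(z_r)z_r=u$,
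$$u(\widetilde\beta(r))=\widetilde P(r)(z_r)=P(z)(z_r)-r\,u(\mathfrak d\beta')+f(r)\log(1+r),$$
where $f(r):=(\mathfrak dP')(z_r)$ is affine in $r$. Boundedness as $r\to-1$ forces $f(-1)=0$. Linear growth as $r\to\infty$ forces $f$ to be constant. Thus $f=0$.

Consequently $m(z_r)=u(\widetilde\beta(r))$ is affine for small $|r|$. Its slope is $c:=P(z)(\beta')$. Hence $m(z_r)=P(z)(z_r)$, so $P(z)$ is a minimizer at $z_r$.

*Step 4: conclusion.* Let $\omega$ be a state with $P(z)(\omega)=1$. For small $|r|$, the element $z_r$ has the component $(m(z)+rc)\omega$ with test $P(z)$. It also has the component $(1+r)\beta'$ with test $P'$. Symmetry of $G(z_r)$ gives
$$(m(z)+rc)\,P'(\omega)=(1+r)\,c.$$
Comparing coefficients yields $m(z)P'(\omega)=c=cP'(\omega)$. So $c=0$ or $c=m(z)$. ∎

### E. The Jordan product

**Lemma III.7.** There are $e\in C^\circ$, an integer $k$ and a non-empty open set $O'\subseteq C^\circ$ with the following properties. Every state $\omega$ satisfies $\omega\le e$. Every $x\in O'$ is a linear combination of $k$ states $\omega_1,\dots,\omega_k$ that are components of $e$ and sum to $e$.

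*Proof.* By a *resolution of length $k$* on a non-empty open set we mean analytic maps $\beta_1,\dots,\beta_k$ such that the $\beta_i(\sigma)$ are non-zero components of $\sigma$ with sum $\sigma$. Their tests satisfy $P_i(\beta_j)=\delta_{ij}u(\beta_j)$, so $k\le\dim V$. A resolution of length $1$ exists. Fix one of maximal length $k$, defined on an open set $O'$.

For $\lambda\in(0,\infty)^k$ put $\Psi_\lambda(\sigma):=\sum_i\lambda_i\beta_i(\sigma)$. The same tests show that the $\lambda_i\beta_i(\sigma)$ are components of $\Psi_\lambda(\sigma)$. We claim that
$$m(\Psi_\lambda(\sigma))\ge\min_i\lambda_iu(\beta_i(\sigma)).\tag{13}$$

Suppose not. Then (13) fails on a non-empty open set of pairs $(\sigma,\lambda)$. For fixed $\sigma$, the Jacobian determinant of $\Psi_\lambda$ is a polynomial in $\lambda$ that equals $1$ at $(1,\dots,1)$. So we can choose a pair in that open set at which $\Psi_\lambda$ is a local diffeomorphism. After shrinking, the maps $\beta_i':=\lambda_i\beta_i\circ\Psi_\lambda^{-1}$ form a resolution on an open set $O''\subseteq O$, with $u(\beta_i'(z))>m(z)$ for all $i$.

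At a point $z\in O''$ given by Lemma III.6, the numbers $P(z)(\beta_i'(z))$ lie in $\{0,m(z)\}$ and sum to $m(z)$. So one of them equals $m(z)$. For this $i$, Lemma III.4(c) shows that $\beta_i'(z)-\beta(z)$ is a component.

The $k$ relatively closed sets $\{z\in O'':\Delta(z,\beta_i'(z)-\beta(z))=0\}$ therefore cover $O''$, and one of them has non-empty interior. On that interior, replace $\beta_i'$ by the two non-zero components $\beta$ and $\beta_i'-\beta$. This gives a resolution of length $k+1$, a contradiction. So (13) holds.

For $\sigma\in O'$ let $\omega_i:=\beta_i(\sigma)/u(\beta_i(\sigma))$ and $e:=\sum_i\omega_i$. By (13) we have $m(e)\ge1$, so by (9) $e$ dominates every state.

It remains to show that $e$ does not depend on $\sigma$. Let $e'$ come from another point of $O'$. Since $\omega_i\le e'$, (R2) gives $D(\omega_i\|e')\le0$. Property (R3) with the test $P_i$ gives $D(\omega_i\|e)\ge0$. By Donald's identity,
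$$D(e\|e')=\sum_i\bigl[D(\omega_i\|e')-D(\omega_i\|e)\bigr]\le0.$$
As $u(e)=u(e')=k$, (R3) now shows that $T(e)=T(e')$ for every test $T$. Thus $e=e'$. ∎

*Proof of Theorem III.1, (i)$\Rightarrow$(ii).* Define an inner product and a commutative product by
$$\langle x,y\rangle:=\partial_x\partial_yS(e),\qquad\langle x\circ y,w\rangle:=-\partial_x\partial_y\partial_wS(e).$$
Each $M_x$ is symmetric, and $u=\langle e,\cdot\rangle$.

Let $x=\sum_i\lambda_i\omega_i\in O'$ as in Lemma III.7. The tests for the $\omega_i$ are $P_i=\langle\omega_i,\cdot\rangle$, and they sum to $u$. Repeated use of (7) gives
$$L\Bigl(e+\sum_is_i\omega_i\Bigr)=L(e)+\sum_i\log(1+s_i)P_i.$$
The second-order terms say that $\omega_i\circ\omega_j=\delta_{ij}\omega_i$. Hence $e\circ x=x$ and $x^2\circ x^2=x\circ x^3$, where $x^3:=x\circ x^2$. These polynomial identities hold on the open set $O'$, so they hold on $V$.

The Jordan identity follows by an argument going back to [22]. Differentiating the second identity in $x$ gives
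$$4M_{x^2}M_x=M_{x^3}+M_xM_{x^2}+2M_x^3.$$
Subtracting the adjoint gives $5[M_{x^2},M_x]=0$. So $V$ is a Euclidean Jordan algebra with unit $e$.

Next we identify the cone. For $x\in O'$ we have $h(x-se)=\sum_i(\lambda_i-s)_+$, so
$$\int v^j\,d\mu_{e,x}(v)=u(x^j),\qquad j\ge0.$$
Both sides are polynomials in $x$, by (6), so the equality holds for all $x\in V$. If $x=\sum_l\lambda_lc_l$ for a Jordan frame $(c_l)$, it follows that $\mu_{e,x}=\sum_lu(c_l)\delta_{\lambda_l}$. Here $u(c_l)=\langle c_l,c_l\rangle>0$. By (5), $h(-x)=0$ if and only if all $\lambda_l\ge0$. Thus $C$ is the cone of squares.

Finally we identify $u$. The unit is a sum of $k$ non-zero orthogonal idempotents, so every Jordan frame $(c_l)$ has at least $k$ members. Each $c_l/u(c_l)$ is a state and lies below $e$, so $u(c_l)\ge1$. Since $\sum_lu(c_l)=u(e)=k$, all $u(c_l)$ equal $1$. Hence $u=\operatorname{tr}$. ∎

**Remark III.8.** Some property of the logarithm has to enter the proof. Let $K\subset\mathbb R^2$ be a smooth body of constant width that is not a disc. The linear part of an affine map $K\to K$ sends the disc $K-K$ into itself, so it is a contraction. The squared Euclidean distance on $K$ therefore satisfies (1) and is monotone under all affine self-maps, although $K$ is not a Jordan state space. In particular, the rank two statement [17, Lemma 15] needs a further hypothesis.

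## IV. Positive parts in general state spaces

In this section $V$ is a state space of any dimension, and $D$ is any relative entropy on $V$ that satisfies Donald's identity.

### A. Stability of the Jordan decomposition

For $\alpha,\beta\in C$ put
$$I(\alpha:\beta):=-D(\alpha\|\alpha+\beta)-D(\beta\|\alpha+\beta),\qquad\chi(\alpha,\beta):=(\log2)\,u(\alpha+\beta)-I(\alpha:\beta).$$
Both functions are symmetric and positively homogeneous. By (R2), $I$ is jointly superadditive and $\chi$ is jointly subadditive. Since $I(\alpha:0)=0$, it follows that $I$ is non-negative and increasing in each argument.

In any computation with finitely many elements of $C$, let $\tau$ be their sum and put $S:=D(\cdot\|\tau)$. Then $S$ is convex and $S(\lambda\rho)=\lambda S(\rho)+\lambda\log\lambda\,u(\rho)$. Donald's identity says that
$$I(\alpha:\beta)=S(\alpha+\beta)-S(\alpha)-S(\beta),\qquad\chi(\alpha,\beta)=S(\alpha)+S(\beta)-2S\Bigl(\frac{\alpha+\beta}2\Bigr).\tag{14}$$

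The scalar versions of these functions are
$$\iota(a,b):=a\log(1+b/a)+b\log(1+a/b),\qquad\chi_0(a,b):=(a+b)\log2-\iota(a,b),$$
extended by continuity to $a,b\ge0$. The function $\iota$ is increasing in each variable, and
$$\iota(a,b)\le2\sqrt{ab},\qquad\iota(a,b)\le a+a\log(1+b/a),\qquad\chi_0(a,b)\ge\frac{(a-b)^2}{2(a+b)}.$$
By (R3), every test $T$ satisfies
$$\begin{aligned}I(\alpha:\beta)&\le\iota(T\alpha,T\beta)+\iota(T^\perp\alpha,T^\perp\beta),\\ \chi(\alpha,\beta)&\ge\chi_0(T\alpha,T\beta)+\chi_0(T^\perp\alpha,T^\perp\beta).\end{aligned}\tag{15}$$
Take for $T$ a Neyman–Pearson test for $\alpha-\beta$. The Cauchy–Schwarz inequality then gives the Pinsker-type bound
$$\|\alpha-\beta\|^2\le2\,u(\alpha+\beta)\,\chi(\alpha,\beta).\tag{16}$$

The next estimate is related to Kosaki's continuity theorem for the absolute value on a predual [24]. The important feature is that it depends only logarithmically on the size of the negative part of $x$.

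**Lemma IV.1.** Let $x\in V$ and $\xi,\xi'\in C$ with $\xi,\xi'\ge x$. Put $\beta:=(\xi+\xi')/2$ and $\varepsilon:=u(\beta)-h(x)$. Then
$$\|\xi-\xi'\|^2\le16\,u(\beta)\,\iota\bigl(\varepsilon,\,u(2\beta-x)\bigr).$$
In particular, the infimum in (2) is attained at a unique element $x_+\in C$.

*Proof.* Let $\nu:=\beta-x\in C$. Then $\xi+(\xi'-x)=\xi'+(\xi-x)=\beta+\nu$. Since $I\ge0$, (14) gives
$$S(\xi)+S(\xi')+S(\xi-x)+S(\xi'-x)\le2S(\beta+\nu).$$
By convexity, $S(\xi-x)+S(\xi'-x)\ge2S(\nu)$. Therefore $\chi(\xi,\xi')\le2I(\beta:\nu)$.

A Neyman–Pearson test $T$ for $x$ satisfies $T(\nu)+T^\perp(\beta)=\varepsilon$. So (15) gives $I(\beta:\nu)\le2\iota(\varepsilon,u(\beta+\nu))$, and (16) gives the stated bound. It shows that every minimizing sequence in (2) is Cauchy, and that the minimizer is unique. ∎

We put $x_-:=x_+-x$. Then $x_+\perp x_-$.

### B. Comparison with the hockey stick divergences

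**Lemma IV.2.** For $\beta,\gamma\in C$ and $K\ge1$,
$$(\log2)\,h(\gamma-K\beta)-\frac{3u(\gamma)}{\sqrt K}\ \le\ \chi(\beta+\gamma,\beta)\ \le\ (\log2)\,h(\gamma-\beta/K)+\frac{u(\gamma)}K.$$

*Proof.* Let $T$ be a Neyman–Pearson test for $\gamma-K\beta$. Then $T\gamma\ge h(\gamma-K\beta)$ and $T\beta\le u(\gamma)/K$. By (15),
$$\chi(\beta+\gamma,\beta)\ge\chi_0(T\beta+T\gamma,T\beta)\ge(\log2)\,T\gamma-2\sqrt{(T\beta+T\gamma)\,T\beta}.$$
This gives the lower bound.

For the upper bound, define for $\sigma,x,y\in C$
$$B_\sigma(x,y):=S(\sigma+x+y)-S(\sigma+x)-S(\sigma+y)+S(\sigma)=I(\sigma+y:x)-I(\sigma:x).$$
This is symmetric in $x,y$ and increasing in $y$. It also satisfies $B_\sigma(x,y+y')=B_\sigma(x,y)+B_{\sigma+y}(x,y')$.

Let $\kappa>0$ and $\lambda:=1+\kappa$. Convexity gives $\lambda S(\sigma+x/\lambda)\le S(\sigma+x)+\kappa S(\sigma)$. By the scaling rule this is the inequality $B_\sigma(x,\kappa\sigma)\le u(x)\log\lambda$. Hence, for $y'\in C$,
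$$y\le\kappa\sigma+y'\quad\Longrightarrow\quad B_\sigma(x,y)\le\kappa u(x)+B_{\lambda\sigma}(x,y').\tag{17}$$

Take $\xi:=(\gamma-\beta/K)_+$ and $\kappa:=1/(2K)$. Then $\gamma/2\le\kappa\beta+\xi/2$ and $u(\xi)\le u(\gamma)$. Applying (17) once in each argument gives
$$\chi(\beta+\gamma,\beta)=B_\beta(\gamma/2,\gamma/2)\le\kappa u(\gamma)+B_{\lambda^2\beta}(\xi/2,\xi/2).$$
The last term equals $\chi(\lambda^2\beta+\xi,\lambda^2\beta)$. By subadditivity it is at most $\chi(\xi,0)=(\log2)u(\xi)$. ∎

### C. Positive parts at $t\to+\infty$

In a von Neumann algebra, $h(\gamma-t\alpha)$ converges to the weight of $\gamma$ outside the support of $\alpha$ [19, Corollary V.6]. Here we need a limit of the positive parts themselves.

Call $E\subseteq\{2,3,\dots\}$ *thin* if $\sum_{j\in E}1/(j\log j)<\infty$. Finite unions of thin sets are thin, and the whole set is not. So we can fix an ultrafilter $\mathcal U$ that contains the complement of every thin set. Put $t_j:=j^42^j$. Neither choice depends on $V$ or $D$.

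**Proposition IV.3.** For every $\alpha\in C$ there is a positive linear map $U_\alpha:V^*\to V^*$ such that
$$(U_\alpha a)(\gamma)=\lim_{j\to\mathcal U}a\bigl((\gamma-t_j\alpha)_+\bigr),\qquad a\in V^*,\ \gamma\in C.\tag{18}$$
It has the following properties.

(a) $Q_\alpha:=U_\alpha u$ is a test with $Q_\alpha(\alpha)=0$, and $Q_\alpha(\beta)=u(\beta)$ whenever $\beta\perp\alpha$.

(b) If $a\ge0$ and $a(\alpha)=0$, then $U_\alpha a\ge a$.

*Proof.* The main point is that the right side of (18) is additive in $\gamma$. Let $\gamma=\gamma_1+\gamma_2$ with $\gamma_i\in C$, and put $J(\beta):=\chi(\beta+\gamma_1,\beta+\gamma_2)$. Expanding by (14) and using homogeneity gives
$$\chi(\beta+\gamma_1,\beta)+\chi(\beta+\gamma_2,\beta)-\chi(2\beta+\gamma,2\beta)=J(\beta)-J(2\beta).\tag{19}$$
The sequence $J_j:=J(2^j\alpha)$ is non-negative. It is decreasing because $\chi$ is subadditive and $\chi(\beta,\beta)=0$.

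Let $\phi(t):=h(\gamma-t\alpha)$, a bounded decreasing function on $[0,\infty)$. Apply Lemma IV.2 to the three terms on the left of (19), with $\beta=2^j\alpha$ and $K=j^4$. This yields
$$h(\gamma_1-t_j\alpha)+h(\gamma_2-t_j\alpha)\le\phi(2^{j+1}j^{-4})+\frac{J_j-J_{j+1}}{\log2}+O(j^{-2}).$$

Now put
$$\xi_j:=(\gamma_1-t_j\alpha)_++(\gamma_2-t_j\alpha)_+,\qquad\xi_j':=(\gamma-t_j\alpha)_+,\qquad x_j:=\gamma-2t_j\alpha.$$
Both $\xi_j$ and $\xi_j'$ dominate $x_j$, and both have norm at most $u(\gamma)$. The corresponding quantity $\varepsilon_j$ in Lemma IV.1 satisfies
$$0\le\varepsilon_j\le\bigl[\phi(2^{j+1}j^{-4})-\phi(2^{j+1}j^4)\bigr]+(J_j-J_{j+1})+O(j^{-2}).$$

A number $t$ lies in the interval $[2^{j+1}j^{-4},2^{j+1}j^4]$ only if $|j+1-\log_2t|\le4\log_2j$. If $j_0$ is the least such index, there are $O(\log j_0)$ of them. So the sum of the indicator functions of these intervals, weighted by $1/\log j$, is bounded. Integrating it against the finite measure $-d\phi$ shows that
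$$\sum_{j\ge2}\frac{\varepsilon_j}{\log j}<\infty.$$
For each $\eta>0$, the set $\{j:j\varepsilon_j>\eta\}$ is therefore thin. Hence $j\varepsilon_j\to0$ along $\mathcal U$. Since $\log t_j=O(j)$, Lemma IV.1 gives
$$\|\xi_j-\xi_j'\|^2=O\bigl(j\varepsilon_j+\varepsilon_j|\log\varepsilon_j|\bigr)\longrightarrow0\quad\text{along }\mathcal U.$$
This proves additivity.

The right side of (18) is bounded in absolute value by $\|a\|u(\gamma)$. Being additive, it is thus positively homogeneous in $\gamma$, and it extends to an element of $V^*$. Linearity and positivity in $a$ are clear.

For (a), note that $(\alpha-t_j\alpha)_+=0$, and that $(\beta-t_j\alpha)_+=\beta$ when $\beta\perp\alpha$. For (b), use $(\gamma-t_j\alpha)_+\ge\gamma-t_j\alpha$. ∎

## V. Donald's identity: operator systems

### A. The characterization

We use the state spaces $V_n(\mathcal A)$ of Example II.2(b).

**Theorem V.1.** For a weak\*-closed operator system $\mathcal A\subseteq B(\mathcal H)$, the following are equivalent.

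(i) $\mathcal A$ is unitally completely order isomorphic to a von Neumann algebra.

(ii) For every $n$, $D^{\rm hs}$ satisfies Donald's identity on $V_n(\mathcal A)$.

(iii) For every $n$, some relative entropy on $V_n(\mathcal A)$, in the sense of Definition II.3, satisfies Donald's identity.

In this case $D^{\rm hs}$ is Araki's relative entropy.

In (iii), no compatibility between different values of $n$ is required. The product in (i) need not be the product of $B(\mathcal H)$.

### B. Multipliers

Let $\mathcal I$ be the injective envelope of $\mathcal A$ [14]. It is an injective unital C\*-algebra that contains $\mathcal A$ as an operator subsystem. It is *rigid*: the identity is the only unital completely positive map $\mathcal I\to\mathcal I$ that fixes $\mathcal A$ pointwise. Using the product of $\mathcal I$, put
$$\mathcal M:=\{b\in\mathcal A:\ b\mathcal A\subseteq\mathcal A\}.$$
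The next lemma is a form of standard facts about operator space multipliers [6, Chapter 4].

**Lemma V.2.** Let $\Theta=[\Theta_{ij}]:\mathcal A\to M_2(\mathcal A)$ be completely positive with $\Theta_{22}=\mathrm{id}$. Then $\Theta_{12}(1)\in\mathcal M$. Moreover, $\mathcal M$ is a weak\*-closed subspace of $\mathcal A$.

*Proof.* By injectivity, $\Theta$ extends to a completely positive map $\mathcal I\to M_2(\mathcal I)$. By rigidity, the extension still has $\Theta_{22}=\mathrm{id}$.

Represent $\mathcal I$ faithfully, and take a Stinespring dilation $\Theta_{ij}(a)=W_i^*\pi(a)W_j$. Since $W_2^*\pi(a)W_2=a$ for all $a\in\mathcal I$, the operator $Y:=\pi(a)W_2-W_2a$ satisfies $Y^*Y=0$. Hence $\Theta_{12}(a)=\Theta_{12}(1)a$, which proves the first assertion.

Now let $(b_\lambda)$ be a bounded net in $\mathcal M$ with weak\* limit $b$. The maps
$$a\mapsto\begin{pmatrix}b_\lambda ab_\lambda^*&b_\lambda a\\ab_\lambda^*&a\end{pmatrix}$$
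take $\mathcal A$ into $M_2(\mathcal A)$, are completely positive, and are uniformly bounded. A pointwise weak\* cluster point is completely positive and has $\Theta_{22}=\mathrm{id}$ and $\Theta_{12}(1)=b$. So $b\in\mathcal M$. By the Krein–Šmulian theorem, $\mathcal M$ is weak\*-closed. ∎

### C. Proof of Theorem V.1

*(i)$\Rightarrow$(ii).* A unital complete order isomorphism is completely isometric. It is also weak\*-continuous, because the predual of a von Neumann algebra is unique [28]. So we may assume that $\mathcal A$ is a von Neumann algebra.

By [9], the integral (3) equals Araki's relative entropy on the normal states of any von Neumann algebra, in particular of $M_n(\mathcal A)$. Araki's relative entropy satisfies Donald's identity [10], [27, Chapter 5].

*(ii)$\Rightarrow$(iii).* This is Lemma II.4.

*(iii)$\Rightarrow$(i).* Section IV applies to every $V_n:=V_n(\mathcal A)$, with the same $\mathcal U$ and $t_j$. We extend the maps $U_\alpha$ complex linearly.

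For a Hermitian $p\in M_n$ and $y\in V_l$, define $p\otimes y\in V_{nl}$ by $(p\otimes y)(b\otimes a)=\operatorname{Tr}(pb)\,y(a)$. Suppose that $p$ is a rank-one projection, that $q\ge0$ satisfies $pq=0$, and that $\eta\in V_l$ is positive. Then
$$(p\otimes y-q\otimes\eta)_+=p\otimes y_+.\tag{20}$$
Indeed, the right side is positive and dominates $p\otimes y-q\otimes\eta$. If $T$ is a Neyman–Pearson test for $y$, the test $p\otimes T$ shows that its norm is minimal. So (20) follows from the uniqueness in Lemma IV.1.

Fix a positive $\alpha\in V_1$, and put $\tilde\alpha:=e_{11}\otimes\alpha\in V_2$. By (20), for every rank-one projection $p\in M_n$ and every positive $\gamma\in V_2$,
$$(p\otimes\gamma-t\,1_n\otimes\tilde\alpha)_+=p\otimes(\gamma-t\tilde\alpha)_+.$$
The elements $p\otimes\gamma$ span $V_{2n}$. Hence (18) gives $U_{1_n\otimes\tilde\alpha}=\mathrm{id}_{M_n}\otimes U_{\tilde\alpha}$. The left side is positive for every $n$, so $U_{\tilde\alpha}$ is completely positive.

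Define a completely positive map $\Theta:\mathcal A\to M_2(\mathcal A)$ by
$$\Theta(a):=U_{\tilde\alpha}\begin{pmatrix}a&a\\a&a\end{pmatrix}.$$
By (20), every positive $\rho\in V_1$ satisfies
$$(e_{11}\otimes\rho-t\tilde\alpha)_+=e_{11}\otimes(\rho-t\alpha)_+,\qquad(e_{22}\otimes\rho-t\tilde\alpha)_+=e_{22}\otimes\rho.$$
Thus $\Theta_{11}=U_\alpha$ and $\Theta_{22}=\mathrm{id}$.

Let $Q:=Q_\alpha$, so that $0\le Q\le1$ and $\alpha(Q)=0$. Proposition IV.3(b), applied to $\tilde\alpha$, gives
$$\begin{pmatrix}Q&\Theta_{12}(1)\\\Theta_{21}(1)&1\end{pmatrix}=\Theta(1)\ \ge\ \Theta(Q)\ \ge\ \begin{pmatrix}Q&Q\\Q&Q\end{pmatrix}.$$
The difference of the two outer matrices is positive and has upper left entry zero. Its off-diagonal entries therefore vanish, so $\Theta_{12}(1)=Q$. By Lemma V.2, $Q_\alpha\in\mathcal M$ for every positive $\alpha$.

For $x\in V_1$, Proposition IV.3(a) gives $x(Q_{x_-})=h(x)$. So if $x$ vanishes on all the $Q_\alpha$, then $h(x)=h(-x)=0$, that is, $x=0$. Hence the self-adjoint elements $Q_\alpha$ span a weak\*-dense subspace of $\mathcal A$. Since $\mathcal M$ is weak\*-closed, $\mathcal M=\mathcal A$.

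Thus $\mathcal A$ is a C\*-subalgebra of $\mathcal I$. It is also a dual Banach space, so by Sakai's theorem [28] it is \*-isomorphic to a von Neumann algebra. ∎

**Corollary V.3.** Let $\mathcal S$ be any operator system. The following are equivalent.

(i) For every $n$, the states of $M_n(\mathcal S)$ carry a relative entropy, in the sense of Definition II.3, that satisfies Donald's identity.

(ii) $\mathcal S^{**}$ is unitally completely order isomorphic to a von Neumann algebra. That is, $\mathcal S$ is a C\*-system in the sense of [23].

In particular, a finite-dimensional operator system satisfies (i) if and only if it is unitally completely order isomorphic to a C\*-algebra.

*Proof.* Embed $\mathcal S$ in a unital C\*-algebra $\mathcal B$. Then $\mathcal S^{**}$ is a weak\*-closed operator system in $\mathcal B^{**}$, and $V_n(\mathcal S^{**})$ is the self-adjoint part of $M_n(\mathcal S)^*$. Apply Theorem V.1. ∎

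**Remark V.4.** Two extensions of Theorem III.1 are not proved here. The first is to an arbitrary relative entropy; our proof needs the analyticity supplied by formula (3). The second is to infinite-dimensional state spaces without ancillas, where the natural candidates are the preduals of JBW-algebras. Section IV applies in that setting, but the derivation in Lemma III.6 acts only on finite sums.
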